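# ON CONVEX VECTORIAL PENALIZATION OF NONCONVEX CONSTRAINTS IN MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a nonconvex constraint can be replaced by finitely many additional convex objective functions. Additional variables are allowed. The new objectives must be bounded, and the optimality gaps of selected weighted sums must bound a power of the distance to the feasible set. For a closed bounded set in a normed space, such a penalization exists if and only if the number of convex pieces needed to approximate the set within $\varepsilon$ grows at most polynomially in $1/\varepsilon$. In that case two objectives and one additional variable suffice. If $\alpha$ is the growth exponent, the infimum of the powers attainable with $p\ge2$ objectives lies between $\max\{1,2\alpha/(p-1)\}$ and $1+8\alpha/(p-1)$, and both bounds are sharp. For exact penalization (power one), the worst-case number of objectives is exactly $2n+2$ for compact subsets of $\mathbb R^n$, and exactly $n$ for compact subanalytic subsets when $n\ge2$. No constraint qualification is needed for these results.

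*2020 Mathematics Subject Classification.* 90C29, 90C26, 90C25, 52A27.

*Key words and phrases.* Multi-objective optimization, Vectorial penalization, Nonconvex constraints, Generalized convexity, Error bounds, Exact penalty.

## 1. INTRODUCTION

Most methods for computing the efficient set of a multi-objective problem rely on convexity or generalized convexity (see, e.g., Ehrgott [7] and Popovici [16]). It is therefore natural to try to convert a problem with a nonconvex feasible set $X$ into a generalized-convex one.

Vectorial penalization removes a constraint by adding an objective function (see Klamroth and Tind [11], Günther and Tammer [9], Durea and Strugariu [6]). Let $Y\supseteq X$ be convex, let $f$ be componentwise semi-strictly quasi-convex, and put $f^E=(f,f_{m+1})$, where the level sets of $f_{m+1}$ describe the closed set $X$ and its boundary. Günther and Tammer [10, Cor. 3.3] proved
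$$\operatorname{Eff}(X\mid f)=[X\cap \operatorname{Eff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{Eff}(Y\mid f^E)].$$
Their purpose was to make convex algorithms available for nonconvex problems. However, if $f_{m+1}$ is quasi-convex or semi-strictly quasi-convex, then $X$ is convex [10, Lem. 2.51, Rem. 2.52]. The nonconvexity is thus transferred to the new objective.

We ask whether *several convex* objectives can do what one cannot, and how many are needed. We allow additional variables and recover $X$ from the minimizers of selected weighted sums of $p$ bounded convex functions. Since these sums can only be minimized approximately, we require an error bound: every $\eta$-minimizer must lie within $O(\eta^{1/\gamma})$ of $X$. We call $\gamma$ the *order*, and we call the penalization *exact* if $\gamma=1$ (Definition 2.1). For nonempty closed bounded sets in normed spaces, we prove the following.

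- *Existence.* A convex penalization exists if and only if $X$ can be approximated within $\varepsilon$ by polynomially many (in $1/\varepsilon$) convex sets. Two objectives and one additional variable then suffice. More objectives, more variables and bounded quasi-convex objectives do not enlarge this class of sets (Corollary 4.2).
- *Optimal order.* If $\alpha$ is the exponent of this polynomial growth, the infimum $\gamma_p$ of the orders attainable with $p\ge 2$ objectives satisfies
$$\max\Big\{1,\frac{2\alpha}{p-1}\Big\}\le\gamma_p\le 1+\frac{8\alpha}{p-1}.$$
Neither bound can be improved for any $\alpha>0$ and $p$, even among compact subsets of Euclidean spaces (Theorems 4.1 and 4.5).
- *Exact penalization.* Every compact subset of $\mathbb R^n$ has an exact convex penalization with $2n+2$ objectives. If the set is subanalytic and $n\ge2$, then $n$ objectives suffice. Both numbers are optimal (Theorems 5.1 and 5.3). For regular $C^2$ constraints that satisfy a nondegeneracy condition, the least number is $q+1$, where $q\ge1$ counts the concave directions of the boundary (Theorem 5.4).

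These are representation theorems, and we make no claim of polynomial-time constructibility. The set of selected weights is in general nonconvex, and the solutions belonging to different weights must still be compared.

Several ideas come from earlier work. Problems with few nonconvex directions are the subject of Konno, Thach and Tuy [12]; our results describe when a set acquires such a structure after lifting. Convexification by a squared norm is classical (see Asplund [1]). Attaching codes to convex pieces and taking a convex hull underlies the embedding formulations of Vielma [18] for finite unions. Efficient sets over finite unions are treated by Auger *et al.* [2]. Coding many variables by one is the principle of space-filling curve methods (Strongin and Sergeyev [17]). Our lower bounds use Minty's parametrization [15] and a quantitative analogue of the midpoint argument of Lubin, Vielma and Zadik [14]. The constant $8$ comes from the ratio $4$ in online bidding (see Chrobak *et al.* [5]).

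Section 2 fixes the setting. In Section 3, we relate the original and the extended problem and give an intrinsic criterion for penalizability. Section 4 treats the optimal order, and Section 5 treats exact penalization, including systems of inequalities and forbidden regions. Two open questions are stated in Section 6.

## 2. PRELIMINARIES

Throughout, $\mathcal V\neq\{0\}$ is a real normed space and $X\subseteq\mathcal V$ is nonempty, closed and bounded. We write $d_X$ for the distance to $X$, and $\mathbf 1:=(1,\dots,1)$. The spaces $\mathbb R^k$ carry the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. The original problem $(\mathcal P_X)$

For $f:\mathcal V\to\mathbb R^m$, we consider
$$(\mathcal P_X)\qquad f(x)\to\operatorname*{v-min}_{x\in X}.$$
A point $x\in X$ belongs to $\operatorname{Eff}(X\mid f)$ if $x'\in X$ and $f(x')\le f(x)$ imply $f(x')=f(x)$. Inequalities between vectors are componentwise.

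A real function $h$ on a convex set is *quasi-convex* if $h(x)\le\max\{h(x'),h(x'')\}$ for all $x$ in the open segment $(x',x'')$. It is *semi-strictly quasi-convex* if the strict inequality holds whenever $h(x')\ne h(x'')$.

### 2.2. The extended problem $(\mathcal P_Y^E)$

Let $\mathcal W$ be a real linear space, let $Y\subseteq\mathcal V\times\mathcal W$ be convex, and put $\pi(x,s):=x$. Let $\varphi:Y\to\mathbb R^p$ be bounded, and let $\Omega$ be a set of weights $w\in\mathbb R^p_+$ with $\langle w,\mathbf 1\rangle=1$. The *gap* of $u\in Y$ is
$$\Delta_w(u):=\langle w,\varphi(u)\rangle-\inf_{u'\in Y}\langle w,\varphi(u')\rangle .$$
For $\gamma\ge1$, we consider two assumptions.

**A1** For every $x\in X$ there are $u\in Y$ and $w\in\Omega$ with $\pi(u)=x$ and $\Delta_w(u)=0$.

**A2** There is $C>0$ such that $d_X(\pi(u))^\gamma\le C\Delta_w(u)$ for all $u\in Y$ and $w\in\Omega$.

**Definition 2.1.** If $\varphi$ is componentwise convex and A1 and A2 hold, then $(Y,\varphi,\Omega)$ is a *convex penalization of $X$ with $p$ objectives and order $\gamma$*. It is *exact* if $\gamma=1$. The infimum of all orders attainable with $p$ objectives is denoted by $\gamma_p(X)\in[1,\infty]$.

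Since $\varphi$ is bounded, A2 remains true when $\gamma$ is increased. The extended problem is
$$(\mathcal P^E_Y)\qquad f^E(u):=(f(\pi(u)),\varphi(u))\to\operatorname*{v-min}_{u\in Y}.$$
For a convex penalization, $f^E$ is componentwise convex, quasi-convex or semi-strictly quasi-convex whenever $f$ is.

**Example 2.2.**

1°. If $X$ is convex, then $d_X$ on a bounded convex set $Y\supseteq X$ is an exact penalization with one objective.

2°. Let $X\subseteq\mathbb R^n$ lie in a simplex $Y$ with vertices $b^1,\dots,b^{n+1}$, and put $\varphi_i(x):=\|x\|^2-2\langle b^i,x\rangle$. If $w$ consists of the barycentric coordinates of $t\in X$, then $\Delta_w(x)=\|x-t\|^2$. This gives order $2$ with $n+1$ objectives.

### 2.3. Convex coverings and variances

**Definition 2.3.** Let $\operatorname{cov}(X,\varepsilon)\in\mathbb N\cup\{\infty\}$ be the least number of convex sets whose union contains $X$ and is contained in $\{d_X\le\varepsilon\}$. The *convex covering exponent* of $X$ is
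$$\alpha(X):=\limsup_{\varepsilon\downarrow0}\frac{\log \operatorname{cov}(X,\varepsilon)}{\log(1/\varepsilon)}.$$

Thus $\operatorname{cov}(X,\varepsilon)$ counts the subproblems in the best convex decomposition of accuracy $\varepsilon$. Convex sets have exponent $0$, and subsets of $\mathbb R^n$ have exponent at most $n$.

Consider a finite convex combination $\bar x=\sum_i\lambda_ix^i$ of points of $X$ and a map $y:X\to\mathbb R^k$. With $\bar y:=\sum_i\lambda_iy(x^i)$, we put
$$\operatorname{Var}(y):=\sum_i\lambda_i\|y(x^i)-\bar y\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|y(x^i)-y(x^j)\|^2 .$$
By the last expression, one of the points $x^j$, which we denote by $x^*$, satisfies
$$\sum_i\lambda_i\|y(x^i)-y(x^*)\|^2\le2\operatorname{Var}(y).\tag{2.1}$$

### 2.4. Two coding lemmata

**Lemma 2.4.** *Let $k\ge1$. For $j\ge0$, let $\nu_j:S\to\{1,\dots,N_j\}$ be maps on a set $S$, and let $\delta_j>0$ satisfy $\sum_{l>j}\delta_lN_l^{1/k}\le\delta_j/2$. Then there is a bounded map $y:S\to\mathbb R^k$ such that $\nu_j(z)\ne\nu_j(z')$ implies $\|y(z)-y(z')\|\ge\delta_j/2$.*

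*Proof.* Identify $\{1,\dots,N_j\}$ with a subset of $\mathbb Z^k\cap[0,N_j^{1/k}]^k$ and put $y:=\sum_j\delta_j\nu_j$. Let $i\le j$ be the first index with $\nu_i(z)\ne\nu_i(z')$. Some coordinate of $y(z)-y(z')$ has absolute value at least $\delta_i-\sum_{l>i}\delta_lN_l^{1/k}\ge\delta_i/2\ge\delta_j/2$. ∎

Let $a>0$. We say that a subset $S$ of a normed space has *branching exponent $a$* if there are $r\in(0,1)$ and nested partitions $\mathcal S_0=\{S\},\mathcal S_1,\dots$ such that each member of $\mathcal S_j$ has diameter at most $Cr^j$ and contains at most $r^{-a}$ members of $\mathcal S_{j+1}$. Dyadic subdivision shows that bounded subsets of $\mathbb R^n$ have branching exponent $n$.

**Lemma 2.5.** *If $S$ has branching exponent $a$, $k\geq1$ and $\theta>a/k$, then there is a bounded map $y:S\to\mathbb R^k$ with $\|z-z'\|^\theta\le C\|y(z)-y(z')\|$ for all $z,z'\in S$.*

*Proof.* Passing to every $M$-th partition for large $M$, we may assume $r^{\theta-a/k}\le1/4$. Number the members of $\mathcal S_{j+1}$ inside each member of $\mathcal S_j$, and let $\nu_j(z)$ be the number of the one containing $z$. Lemma 2.4 applies with $\delta_j=r^{\theta j}$. For $z\ne z'$, let $j$ be the last index for which they lie in a common member of $\mathcal S_j$. Then $\|z-z'\|\le Cr^j$ and $\|y(z)-y(z')\|\ge r^{\theta j}/2$. ∎

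## 3. RELATIONSHIPS BETWEEN THE PROBLEMS $(\mathcal P_X)$ AND $(\mathcal P_Y^E)$

### 3.1. Sets of efficient solutions

We first show how a penalization is used. The restriction to positive weights causes no loss, by Theorem 3.3 below. Statement 3° is a form of the exact penalty principle (see Ye [19]).

**Theorem 3.1.** *Let $(Y,\varphi,\Omega)$ be a convex penalization of $X$ whose weights are strictly positive. Put $Y_0:=\pi[Y]$,*
$$Z:=\{u\in Y\mid\Delta_w(u)=0\text{ for some }w\in\Omega\},\qquad E:=\pi[Z\cap\operatorname{Eff}(Y\mid f^E)].$$

*1°. We have $\pi[Z]=X$ and $\operatorname{Eff}(X\mid f)\subseteq E\subseteq X$.*

*2°. If $X$ is compact and $f$ is componentwise lower semi-continuous, then $\operatorname{Eff}(X\mid f)=\operatorname{Eff}(E\mid f)$. If $f$ is also componentwise semi-strictly quasi-convex on $Y_0$, then $E$ may be replaced by $[X\cap\operatorname{Eff}(Y_0\mid f)]\cup[\operatorname{bd}X\cap E]$.*

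*3°. Let the penalization be exact, let each $f_i$ be $L$-Lipschitz on $Y_0$, and let $M>LC$, with $C$ from A2. Put $F(u,w):=f(\pi(u))+M\Delta_w(u)\mathbf 1$. Then $(u,w)\in\operatorname{Eff}(Y\times\Omega\mid F)$ if and only if $\Delta_w(u)=0$ and $\pi(u)\in\operatorname{Eff}(X\mid f)$.*

*Proof.* 1°. A1, A2 and the closedness of $X$ give $\pi[Z]=X$. Let $x\in\operatorname{Eff}(X\mid f)$, choose $u,w$ by A1, and suppose $f^E(u')\le f^E(u)$. Then $\Delta_w(u')=0$. Hence $\pi(u')\in X$ and $f(\pi(u'))=f(x)$. Positivity of $w$ gives $\varphi(u')=\varphi(u)$, so $u$ is efficient.

2°. Let $x\in X$. A minimizer $x'$ of $\sum_if_i$ over $X\cap\{f\le f(x)\}$ is efficient and satisfies $f(x')\le f(x)$. Therefore $\operatorname{Eff}(S\mid f)=\operatorname{Eff}(X\mid f)$ whenever $\operatorname{Eff}(X\mid f)\subseteq S\subseteq X$. This applies to $E$. It also applies to the second set, since under semi-strict quasi-convexity every point of $\operatorname{Eff}(X\mid f)\setminus\operatorname{bd}X$ lies in $\operatorname{Eff}(Y_0\mid f)$ [10, Cor. 2.25].

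3°. If $\Delta_w(u)>0$, then A2 yields $x'\in X$ with $L\|\pi(u)-x'\|<M\Delta_w(u)$. Thus $f(x')$ is smaller than $F(u,w)$ in every component. The values of $F$ at pairs with zero gap form exactly the set $f[X]$. Both implications follow. ∎

### 3.2. The role of the additional variables

If $\mathcal W=\{0\}$, then A1 and A2 imply
$$\{x'\in Y\mid\varphi(x')\le\varphi(x)\}\subseteq X\quad\text{for all }x\in X.\tag{3.1}$$
This is the vector form of condition (2.4) in [10]. In $\mathbb R^n$, it holds trivially for the $n+1$ objectives $x_1,\dots,x_n,-\sum_ix_i$, familiar from convex projection (see Kováčová and Rudloff [13]). A single hole in $X$ rules out any smaller number.

**Proposition 3.2.** *Let $\mathcal V\setminus X$ have a bounded component $D$, and let $Y\subseteq\mathcal V$ be a convex set containing $X$. Let $\varphi:Y\to\mathbb R^p$ satisfy (3.1), with continuous, quasi-convex and semi-strictly quasi-convex components. Then $p\ge\dim\mathcal V+1$.*

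*Proof.* Every ray starting in $D$ meets $X$, so $D\subseteq Y$. Suppose that $x\in D$, $x'\in Y\setminus\{x\}$ and $\varphi(x')\le\varphi(x)$. Choose $x''\in X$ with $x\in(x',x'')$. An inequality $\varphi_i(x'')<\varphi_i(x)$ would contradict quasi-convexity if $\varphi_i(x')=\varphi_i(x'')$, and semi-strict quasi-convexity otherwise. Hence $\varphi(x)\le\varphi(x'')$, and (3.1) gives the contradiction $x\in X$.

So distinct points of $D$ have incomparable images. The continuous map $(\varphi_i-\varphi_p)_{i<p}$ is therefore injective on the open set $D$. Invariance of domain, applied to finite-dimensional sections of $D$, gives $\dim\mathcal V\le p-1$. ∎

### 3.3. An intrinsic criterion

**Theorem 3.3.** *Let $p\ge1$ and $\gamma\ge1$. The following statements are equivalent.*

*1°. $X$ has a convex penalization with $p$ objectives and order $\gamma$.*

*2°. There are a bounded map $y:X\to\mathbb R^{p-1}$ and $C>0$ such that every finite convex combination of points of $X$ satisfies*
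$$d_X(\bar x)^\gamma\le C\operatorname{Var}(y).\tag{3.2}$$

*3°. For every bounded convex set $Y_0\supseteq X$, statement 1° holds with $Y=Y_0\times B$ for a closed ball $B\subseteq\mathbb R^{p-1}$, with a Lipschitz map $\varphi$, and with a compact set $\Omega$ of strictly positive weights.*

*Proof.* 1° ⇒ 2°. For $x\in X$, choose $u(x)$ and $w(x)$ by A1 and put $v(x):=\varphi(u(x))$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp\cong\mathbb R^{p-1}$, and define the bounded map $y(x):=P(w(x)-v(x))$. Gaps are nonnegative, $w(x')-w(x)\in\mathbf 1^\perp$, and $\langle a,b\rangle\le\|a+b\|^2/4$. Therefore
$$\begin{aligned}\Delta_{w(x')}(u(x))&\le\Delta_{w(x')}(u(x))+\Delta_{w(x)}(u(x'))\\&=\langle w(x')-w(x),\,P(v(x)-v(x'))\rangle\le\tfrac14\|y(x)-y(x')\|^2.\end{aligned}\tag{3.3}$$
By convexity, (3.3) and (2.1), the point $\sum_i\lambda_iu(x^i)$ has gap at most $\operatorname{Var}(y)/2$ for the weight $w(x^*)$. Now A2 gives (3.2).

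2° ⇒ 3°. Let $B$ be a closed ball about $0$ of radius $R$ that contains $y[X]$. Put
$$K:=\operatorname{conv}\{(x,y(x),\|y(x)\|^2)\mid x\in X\},$$
$$G(x,s):=\inf\{r+\|x-x'\|+2R\|s-s'\|\mid(x',s',r)\in K\}.$$
The function $G$ is finite, convex and Lipschitz. For $(x',s',r)\in K$, the number $r-\|s'\|^2$ is the variance of the corresponding convex combination, so it is at least $d_X(x')^\gamma/C$. Moreover, $\|s\|^2-\|s'\|^2\le2R\|s-s'\|$ on $B$, and $d_X^\gamma$ is Lipschitz on $Y_0$. It follows that
$$G(x,s)-\|s\|^2\ge c\,d_X(x)^\gamma\quad\text{on }Y_0\times B.\tag{3.4}$$
The left-hand side vanishes at $(x,y(x))$ for every $x\in X$.

Let $b^1,\dots,b^p$ be the vertices of a simplex containing $B$ in its interior, and put
$$\varphi_i(x,s):=G(x,s)-2\langle b^i,s\rangle .$$
Let $\Omega$ consist of the barycentric coordinates $w$ of the points $t\in\operatorname{cl}y[X]$. Then
$$\langle w,\varphi(x,s)\rangle=\big(G(x,s)-\|s\|^2\big)+\|s-t\|^2-\|t\|^2,$$
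which has infimum $-\|t\|^2$ on $Y_0\times B$. Hence (3.4) gives A2, and $s=t=y(x)$ gives A1.

The implication 3° ⇒ 1° is clear. ∎

For $p=1$, condition (3.2) says precisely that $X$ is convex.

**Corollary 3.4.** *Let $p\ge2$.*

*1°. If $X$ has branching exponent $a$, then every $\gamma\ge1$ with $\gamma(p-1)>2a$ is the order of a convex penalization with $p$ objectives.*

*2°. If $X$ has an exact convex penalization with $q+1\ge2$ objectives, then $\gamma_p(X)\le\max\{1,q/(p-1)\}$.*

*Proof.* 1°. Apply Lemma 2.5 to $X$ with $k=p-1$ and $\theta=\gamma/2$. Jensen's inequality and (2.1) give
$$d_X(\bar x)^\gamma\le\sum_i\lambda_i\|x^i-x^*\|^\gamma\le C\operatorname{Var}(y).$$

2°. Let $y:X\to\mathbb R^q$ satisfy (3.2) with $\gamma=1$. For $\theta>\max\{1,q/(p-1)\}$, Lemma 2.5 provides a map $h:y[X]\to\mathbb R^{p-1}$. Jensen's inequality gives $\operatorname{Var}(y)^\theta\le C\operatorname{Var}(h\circ y)$, so $h\circ y$ satisfies (3.2) with $\gamma=\theta$. ∎

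## 4. THE OPTIMAL ORDER OF A CONVEX PENALIZATION

### 4.1. Bounds in terms of convex coverings

Convex coverings of different accuracies need not be related to each other, whereas one penalization has to serve all accuracies. The next theorem shows that the two concepts nevertheless determine each other quantitatively, independently of the dimension.

**Theorem 4.1.** *For every $p\ge2$,*
$$\max\Big\{1,\frac{2\alpha(X)}{p-1}\Big\}\le\gamma_p(X)\le1+\frac{8\alpha(X)}{p-1}.$$

*Proof.* Put $k:=p-1$.

*Lower bound.* Take a penalization of order $\gamma$, with $u,w,y$ as in (3.3). For $0<\delta<1$, choose a set $S\subseteq X$ of at most $C\delta^{-k}$ points such that $y[S]$ is $\delta$-dense in $y[X]$. By (3.3), the convex sets
$$\pi\big[\{u\in Y\mid\Delta_{w(x')}(u)\le\delta^2/4\}\big],\qquad x'\in S,$$
cover $X$. By A2, they lie within $C\delta^{2/\gamma}$ of $X$. Hence $\alpha(X)\le k\gamma/2$.

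*Upper bound.* Assume $\alpha(X)<\infty$. Let $\gamma>1+8\alpha(X)/k$, put $\theta:=(\gamma-1)/4$, and choose $a>\alpha(X)$ with $\theta>2a/k$. For small $\varepsilon_0>0$, define
$$\varepsilon_{j+1}:=\varepsilon_j^2,\qquad\delta_j:=\varepsilon_j^\theta .$$
For each $j$, cover $X$ by $N_j\le\varepsilon_j^{-a}$ convex subsets of $\{d_X\le\varepsilon_j\}$, and let $\nu_j(x)$ be the number of one that contains $x$. If $\varepsilon_0$ is small enough, then
$$\sum_{l>j}\delta_lN_l^{1/k}\le2\varepsilon_{j+1}^{\theta-a/k}=2\delta_j\,\varepsilon_j^{\theta-2a/k}\le\delta_j/2 .$$
Let $y$ be the map given by Lemma 2.4. We verify (3.2).

Fix a convex combination with positive coefficients, and put $t:=\operatorname{Var}(y)^{1/\gamma}$ and $D:=\operatorname{diam}X$.

*Case 1:* $t\ge\varepsilon_0$. Then $d_X(\bar x)\le D\le Dt/\varepsilon_0$.

*Case 2:* $t=0$. For every $j$, all $x^i$ lie in one piece of the $j$-th covering. Hence $d_X(\bar x)=0$.

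*Case 3:* $\varepsilon_j\le t<\varepsilon_{j-1}$ for some $j\ge1$. Then $\delta_j^2=\varepsilon_{j-1}^{\gamma-1}\ge t^{\gamma-1}$. By (2.1), the points with $\nu_j(x^i)\ne\nu_j(x^*)$ have total weight at most $8t^\gamma/\delta_j^2\le8t$. Replacing them by $x^*$ moves $\bar x$ by at most $8Dt$, into a piece of the $j$-th covering. Hence $d_X(\bar x)\le(1+8D)t$.

Theorem 3.3 now gives a penalization of order $\gamma$. ∎

In the next result, statement 3° uses level sets as in [10] and requires only quasi-convexity.

**Corollary 4.2.** *The following statements are equivalent.*

*1°. $\alpha(X)<\infty$.*

*2°. $X$ has a convex penalization with two Lipschitz objectives and one additional real variable.*

*3°. There are a convex set $Y\subseteq\mathcal V\times\mathcal W$, a bounded componentwise quasi-convex map $\varphi:Y\to\mathbb R^p$, a set $Z\subseteq Y$ with $\pi[Z]=X$, and constants $C>0$, $\gamma\ge1$ such that*
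$$d_X(\pi(u))^\gamma\le C\max\{0,\varphi_1(u)-\varphi_1(z),\dots,\varphi_p(u)-\varphi_p(z)\}\quad(u\in Y,\ z\in Z).$$

*Proof.* Theorems 4.1 and 3.3 give 1° ⇒ 2°. For 2° ⇒ 3°, take $Z$ as in Theorem 3.1 and note that $\Delta_w(z)=0$ implies $\Delta_w(u)=\langle w,\varphi(u)-\varphi(z)\rangle$.

Assume 3°. Choose $O(\delta^{-p})$ points $z\in Z$ whose images are $\delta$-dense in $\varphi[Z]$. The convex sets $\pi[\{\varphi\le\varphi(z)+\delta\mathbf 1\}]$ cover $X$ and lie within $(C\delta)^{1/\gamma}$ of it. Hence $\alpha(X)\le p\gamma$. ∎

**Remark 4.3.** The class of penalizable sets is therefore the same for weighted sums and for level sets. The optimal orders and numbers of objectives in this paper refer to Definition 2.1.

### 4.2. Sharpness of the bounds

The upper bound was obtained by squaring the accuracy at each step, and we now show that no other construction does better in general. The last part of the next proof is the standard lower-bound argument for online bidding (see [5]).

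**Lemma 4.4.** *For every $\rho\in(0,4)$ there is $\ell\in\mathbb N$ with the following property. Put $U_N:=\prod_{i=1}^\ell\{1,\dots,N^i\}$. For every $C>0$ and all sufficiently large $N$, there are no partitions $\mathcal Q_1,\dots,\mathcal Q_\ell$ of $U_N$, each refining the preceding one, such that for every $j$:*

*1°. $\operatorname{card}\mathcal Q_j\le CN^{\rho j}$;*

*2°. any two elements of a member of $\mathcal Q_j$ agree in some coordinate $i\ge j$.*

*Proof.* Suppose that such partitions exist. Let $u\in Q\in\mathcal Q_j$. By 2°, there is an index $i_j(u)\ge j$ such that at least $\operatorname{card}(Q)/\ell$ elements of $Q$ agree with $u$ in that coordinate. For a given $Q$ and a given coordinate, at most $\ell$ values occur so frequently.

Some sequence $(i_1,\dots,i_\ell)$ equals $(i_1(u),\dots,i_\ell(u))$ for all $u$ in a set $U'$ with $\operatorname{card}U'\ge\ell^{-\ell}\operatorname{card}U_N$. Let $\sigma_j$ be the sum of the distinct numbers among $i_1,\dots,i_j$. The projection of $U'$ onto these coordinates has at least $\ell^{-\ell}N^{\sigma_j}$ elements. It has at most $\ell^\ell\operatorname{card}\mathcal Q_j$ elements, because a member of $\mathcal Q_j$ determines the members of all preceding partitions that contain it. Hence $N^{\sigma_j-\rho j}\le C\ell^{2\ell}$. The exponent has only finitely many possible values, so for large $N$ we obtain
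$$\sigma_j\le\rho j\qquad(1\le j\le\ell).\tag{4.1}$$

Put $b_0:=0$ and $b_{t+1}:=i_{b_t+1}$ as long as $b_t<\ell$. This sequence is strictly increasing. By (4.1), the sums $s_t:=b_1+\dots+b_t$ satisfy $s_{t+1}\le\rho(b_t+1)$. In particular $b_{t+1}\le4(b_t+1)$, so the length of the sequence tends to infinity with $\ell$.

Fix $\rho'\in(\rho,4)$. Since $b_t\ge t$, there is $t_0\ge2$, depending only on $\rho$ and $\rho'$, such that $s_{t+1}\le\rho'(s_t-s_{t-1})$ for $t\ge t_0$. The ratios $r_t:=s_{t+1}/s_t$ then satisfy
$$1<r_t\le\rho'\Big(1-\frac1{r_{t-1}}\Big)\le\frac{\rho'}4\,r_{t-1},\qquad r_{t_0}<4 .$$
This bounds the length of the sequence independently of $\ell$, a contradiction for large $\ell$. ∎

**Theorem 4.5.** *Let $p\ge2$ and $a>0$.*

*1°. Some $\mathbb R^n$ contains a compact set $X$ with $\alpha(X)=a$ and $\gamma_p(X)=\max\{1,2a/(p-1)\}$.*

*2°. If $1\le\gamma<1+8a/(p-1)$, then some $\mathbb R^n$ contains a compact set $X$ with $\alpha(X)=a$ that has no convex penalization with $p$ objectives and order $\gamma$.*

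*Proof.* 1°. Choose $n>a$ and put $r:=2^{-n/a}<1/2$. Let $K\subseteq[0,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $r$, and put $X:=K^n$.

The $r^{-aj}$ cubes of generation $j$ show that $X$ has branching exponent $a$ and that $\alpha(X)\le a$. A segment joining two different cubes crosses, in some coordinate, a gap of length at least $cr^j$. It therefore contains a point at distance at least $cr^j/2$ from $X$. Hence $\alpha(X)=a$, and the claim follows from Corollary 3.4 and Theorem 4.1.

2°. Put $k:=p-1$. Choose $\zeta>0$ so small that $6\zeta<1/a$ and
$$\rho:=k\Big(\frac{\gamma-1}{2a}+3\gamma\zeta\Big)<4 .$$
Take $\ell$ from Lemma 4.4 and an integer $d>\max\{a,\ell^2/\zeta\}$. Identify $\mathbb R^n$ with the dual of the space of polynomials of degree at most four on $\mathbb R^d$. Below, $N$ is large and all constants are independent of $N$.

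*Step 1: One block.* Put $h:=N^{-\zeta}$ and $\varepsilon_j:=N^{-j/a}$, so that $\varepsilon_1\le h^6/4$. Since $\operatorname{card}U_N\le N^{\ell^2}$, there are points $z_u\in\mathbb R^d$, $u\in U_N$, with $\|z_u\|\le1/2$ and mutual distances at least $h$. Let $e_u\in\mathbb R^n$ be evaluation at $z_u$, and let $\Pi$ be the convex hull of all $e_u$. For $u\neq v$, define the polynomials
$$A_u(z):=\|z-z_u\|^2,\qquad B_{uv}:=A_u\cdot(A_v-h^2/2).$$
The value of $B_{uv}$ is $0$ at $z_u$, lies in $[-1,-h^4/2]$ at $z_v$, and is at least $h^4/2$ at the other chosen points.

For $x=\sum_u\lambda_ue_u\in\Pi$, we have $x(A_u)\ge h^2(1-\lambda_u)$. Let $C_0$ bound both the diameter of $\Pi$ and the norms of its points. Then
$$\|x-e_u\|\le C_0h^{-2}x(A_u).\tag{4.2}$$
Moreover, $x(A_{u'})<\varepsilon_1$ implies $1-\lambda_{u'}<h^4/4$, and consequently
$$x(A_u)\ge\varepsilon_1\quad\text{and}\quad x(B_{uv})\ge0\qquad\text{for }u,v\ne u'.\tag{4.3}$$

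For pairs with $u_\ell\ne v_\ell$, let $j(u,v)$ be the least $j\ge1$ such that $u_i\ne v_i$ for all $i\ge j$, and define the hole
$$H_{uv}:=\{x\in\Pi\mid x(A_u)<\varepsilon_{j(u,v)},\ x(B_{uv})<0\}.$$
The block $X_N:=\Pi\setminus\bigcup H_{uv}$ is compact and contains every $e_u$.

*Step 2: Covering a block.* The convex set $\{x\in\Pi\mid x(A_u)\ge\varepsilon_1\text{ for all }u\}$ lies in $X_N$. Fix $i\in\{1,\dots,\ell\}$ and divide $U_N$ into $N^i$ classes $I$ according to the $i$-th coordinate. For $1\le j\le i$, let $K_{I,j}\subseteq\Pi$ be the convex set defined by

- $x(A_u)\ge\varepsilon_1$ for $u\notin I$;
- $x(B_{uv})\ge0$ for $u\in I$ and $j(u,v)\le j$;
- $x(A_u)\ge\varepsilon_{j+1}$ for $u\in I$, where this condition is omitted if $j=i$.

These sets cover the rest of $X_N$. Indeed, let $x\in X_N$ and $x(A_{u'})<\varepsilon_1$. Let $I$ be the class of $u'$, and let $j\le i$ be maximal with $x(A_{u'})<\varepsilon_j$. The conditions with $u=u'$ hold by the choice of $j$ and because $x$ lies in no hole. The others follow from (4.3), since $u\in I$ and $j(u,v)\le i$ imply $v\notin I$, and hence $v\ne u'$.

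If $j<i$ or $j=\ell$, then $K_{I,j}$ meets no hole. Otherwise it meets only holes with $j(u,v)>i$, and by (4.2) it lies within $C_0h^{-2}\varepsilon_{i+1}$ of $X_N$. Likewise, $\Pi$ lies within $C_0h^{-2}\varepsilon_1$ of $X_N$.

Fix a unit vector $e$ and put $X_N':=he+(h^2/C_0)X_N$. For $\varepsilon\ge\varepsilon_1$, one piece covers $X'_N$ with accuracy $\varepsilon$. For $\varepsilon<\varepsilon_1$, use the largest $i\le\ell$ with $\varepsilon<\varepsilon_i$. As $N^i=\varepsilon_i^{-a}$, we get
$$\operatorname{cov}(X'_N,\varepsilon)\le1+\ell\varepsilon^{-a}\qquad\text{for all }\varepsilon>0.\tag{4.4}$$

*Step 3: The set $X$.* Let $N$ run through $M,M^2,M^3,\dots$ for a large integer $M$. Let $X$ be the union of the blocks $X'_N$, the origin, and a distant copy of the set from 1°. Each block lies within $h^2$ of $he$, so $X$ is compact. For large $M$, the function $d_X$ coincides with $d_{X'_N}$ on $\operatorname{conv}X'_N$.

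All but $O(\log(1/\varepsilon))$ blocks lie in the ball of radius $\varepsilon$ about $0\in X$. Thus (4.4) gives $\alpha(X)\le a$, and the distant copy gives equality.

*Step 4: No penalization.* Suppose that a bounded map $y:X\to\mathbb R^k$ satisfies (3.2). Let $y_u$ be its value at the point of $X'_N$ corresponding to $e_u$. Let $j\le\ell$, and assume $u_i\ne v_i$ for all $i\ge j$. For $\lambda:=\varepsilon_j/2$, the point $x:=(1-\lambda)e_u+\lambda e_v$ satisfies
$$x(A_u)\le\varepsilon_j/2,\qquad x(B_{uv})\le-\varepsilon_jh^4/4 .$$
The coefficients of $A_u$ and $B_{uv}$ are uniformly bounded, so every point of $\Pi$ within $c\varepsilon_jh^4$ of $x$ belongs to $H_{uv}$. After scaling, (3.2) gives $(c\varepsilon_jh^6)^\gamma\le C\varepsilon_j\|y_u-y_v\|^2$. Hence
$$\|y_u-y_v\|\ge c\,\varepsilon_j^{(\gamma-1)/2}h^{3\gamma}\ge c\,N^{-\rho j/k}.$$

Partition $U_N$ according to the dyadic cube containing $y_u$, using the largest cubes of diameter less than $cN^{-\rho j/k}$. For $j=1,\dots,\ell$, these partitions are nested and have both properties in Lemma 4.4. This is impossible for large $N$, and Theorem 3.3 completes the proof. ∎

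## 5. EXACT PENALIZATION IN FINITE DIMENSIONS

### 5.1. Arbitrary compact feasible sets

**Theorem 5.1.** *Every nonempty compact set $X\subseteq\mathbb R^n$ has an exact convex penalization with $2n+2$ objectives. For every $n\geq1$, some compact set has none with fewer objectives.*

*Proof.* The first statement is Corollary 3.4, 1°, with $a=n$.

For the second, let $K\subseteq[0,1]$ be a Cantor set of positive measure and put $X:=K^n$. The set $K_0$ of left endpoints of its complementary intervals is dense in $K$. Suppose that a bounded map $y:X\to\mathbb R^{2n}$ satisfies (3.2) with $\gamma=1$. This covers all $p\le2n+1$.

For distinct $x,x'\in K_0^n$, choose $i$ with $|x_i-x'_i|\ge\|x-x'\|/\sqrt n$, and assume $x_i<x_i'$ by symmetry. For small $\lambda>0$,
$$\lambda(x'_i-x_i)\le d_X\big(x+\lambda(x'-x)\big)\le C\lambda\|y(x)-y(x')\|^2 .$$
Therefore $y(x)\mapsto x$ extends to a map $h$ from the compact set $T:=\operatorname{cl}y[K_0^n]$ onto $X$ with
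$$\|h(t)-h(t')\|\le C\|t-t'\|^2.\tag{5.1}$$
We show that $h[T]$ is a null set, by an argument known from Sard's theorem (compare Bates [3]). By (5.1), a subset of $T$ of diameter $r$ has an image of measure at most $Cr^{2n}$. So $h$ maps null sets to null sets.

Let $t$ be a Lebesgue density point of $T$, and let $M\in\mathbb N$. If $t'\in T$ and $r:=\|t'-t\|$ is small, then each point $t+j(t'-t)/M$, $0\le j\le M$, is within $r/M$ of $T$. Thus $t$ and $t'$ are joined in $T$ by $M$ steps of length at most $3r/M$, and (5.1) gives $\|h(t')-h(t)\|\le9Cr^2/M$. Consequently, every sufficiently small ball $B$ centered at $t$ satisfies
$$\operatorname{vol}_n h[B\cap T]\le C'M^{-n}\operatorname{vol}_{2n}B,$$
with $C'$ independent of $t$ and $M$.

By Vitali's theorem, disjoint balls of this kind and of radius at most $1$ cover almost all of $T$. Hence $\operatorname{vol}_nX\le C''M^{-n}$ for every $M$, which contradicts the choice of $K$. ∎

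### 5.2. Constraints given by a system of inequalities

The next lemma shows that finitely many local constructions can be combined without increasing the number of objectives.

**Lemma 5.2.** *Let $k\ge1$ and $X=X_1\cup\dots\cup X_r$. Suppose that for each $l$ there is a bounded map $y_l:X_l\to\mathbb R^k$ with $d_X(\bar x)\le C\operatorname{Var}(y_l)$ for all convex combinations of points of $X_l$. Then $X$ has an exact convex penalization with $k+1$ objectives.*

*Proof.* We may assume that the $X_l$ are disjoint and, after translations, that the sets $y_l[X_l]$ have mutual distances at least $1$. Put $y:=y_l$ on $X_l$.

Consider a convex combination of points of $X$, and let $x^*\in X_l$ satisfy (2.1). The points outside $X_l$ have total weight at most $2\operatorname{Var}(y)$. Replacing them by $x^*$ moves $\bar x$ by at most $2\operatorname{Var}(y)\operatorname{diam}X$. The new combination uses only points of $X_l$, and by (2.1) its variance is at most $2\operatorname{Var}(y)$. Hence (3.2) holds with $\gamma=1$. ∎

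The following theorem applies, in particular, to every compact set defined by finitely many polynomial or real-analytic equations and inequalities. No constraint qualification is assumed.

**Theorem 5.3.** *Let $n\ge2$. Every nonempty compact subanalytic set $X\subseteq\mathbb R^n$ has an exact convex penalization with $n$ objectives. The set $\{x\mid1\le\|x\|^2\le4\}$ has none with fewer objectives.*

*Proof.* Let $S$ be the closure of the set of all $(x',a,b)\in\mathbb R^{n-1}\times\mathbb R^2$ such that $\{x'\}\times[a,b]$ is a connected component of $X\cap(\{x'\}\times\mathbb R)$. Each vertical section of $X$ has finitely many components. Hence $S$ is a compact subanalytic set of dimension at most $n-1$. Its points describe segments that lie in $X$ and cover $X$.

By the uniformization theorem, a closed subanalytic set is the image of a real-analytic manifold of the same dimension under a proper analytic map [4, Th. 0.1]. Therefore $S=h_1[B]\cup\dots\cup h_r[B]$, where $B$ is the closed unit ball of $\mathbb R^{n-1}$ and each $h_l$ is $C^2$ near $B$.

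Let $X_l$ be the union of the segments described by $h_l[B]$. For $x\in X_l$, choose $y(x)\in B$ such that $x$ lies on the segment described by $h_l(y(x))$. A convex combination $\bar x$ of points $x^i\in X_l$ lies on the segment described by $\sum_i\lambda_ih_l(y(x^i))$. Taylor's formula at $\bar y$ gives
$$\Big\|\sum_i\lambda_ih_l(y(x^i))-h_l(\bar y)\Big\|\le C\operatorname{Var}(y).$$
The segment described by $h_l(\bar y)$ lies in $X$. Thus $d_X(\bar x)\le C\operatorname{Var}(y)$, and Lemma 5.2 applies.

The last statement follows from 2° of the next theorem with $q=n-1$. ∎

For regular constraints, curvature takes the place of the dimension. Let $g_1,\dots,g_r:\mathbb R^n\to\mathbb R$ be of class $C^2$, and let
$$X:=\{x\in\mathbb R^n\mid g_1(x)\le0,\dots,g_r(x)\le0\}$$
be nonempty and compact. Put $J(x):=\{j\mid g_j(x)=0\}$.

**Theorem 5.4.** *Let $X$ be given as above, and let $q\ge1$.*

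*1°. Suppose that for each $x\in X$ there are $v\in\mathbb R^n$ and a linear map $P:\mathbb R^n\to\mathbb R^q$ such that every $j\in J(x)$ satisfies:*

- *$\langle\nabla g_j(x),v\rangle<0$;*
- *$g_j$ is convex near $x$, or $\nabla^2g_j(x)$ is positive definite on $\ker P\cap\nabla g_j(x)^\perp$.*

*Then $X$ has an exact convex penalization with $q+1$ objectives.*

*2°. Suppose that $J(x^0)=\{j\}$ and $\nabla g_j(x^0)\ne0$ for some $x^0\in X$, and that $\nabla^2g_j(x^0)$ is negative definite on a $q$-dimensional subspace $S$ of $\nabla g_j(x^0)^\perp$. Then $\alpha(X)\ge q/2$, and every exact convex penalization has at least $q+1$ objectives.*

*3°. Under both assumptions, $\gamma_p(X)=\max\{1,q/(p-1)\}$ for all $p\ge2$.*

*Proof.* 1°. Fix $x\in X$. Moving in the direction $v$ shows that
$$d_X(z)\le C\max\big(\{0\}\cup\{g_j(z)\mid j\in J(x)\}\big)\tag{5.2}$$
for $z$ near $x$. For $j\in J(x)$, put $\tilde g_j:=g_j$ if $g_j$ is convex near $x$, and $\tilde g_j:=(e^{Mg_j}-1)/M$ otherwise. Then $g_j\le\tilde g_j$, and $\tilde g_j\le0$ on $X$.

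In the second case, the Hessian of $\tilde g_j+M\|P\,\cdot\|^2$ at $x$ is
$$\nabla^2g_j(x)+M\big(\nabla g_j(x)\nabla g_j(x)^T+2P^TP\big).$$
It is positive definite for large $M$, because the first term is positive definite on the kernel of the positive semidefinite matrix in brackets. Hence all functions $\tilde g_j+M\|P\,\cdot\|^2$ are convex on a ball $B$ about $x$ on which (5.2) holds.

For convex combinations of points of $X\cap B$, Jensen's inequality gives $g_j(\bar x)\le M\operatorname{Var}(P)$. Cover $X$ by finitely many such balls and apply (5.2) and Lemma 5.2.

2°. By the implicit function theorem, $X\cap\{g_j=0\}$ contains a $q$-dimensional $C^2$ submanifold tangent to $S$ at $x^0$. For two of its points $x,x'$ near $x^0$, the direction of $x-x'$ is close to $S$. Therefore the second derivative of $\lambda\mapsto g_j(x+\lambda(x'-x))$ is at most $-c\|x-x'\|^2$ on $[0,1]$. At the midpoint, both $g_j$ and $d_X$ are at least $c'\|x-x'\|^2$.

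It follows that a convex subset of $\{d_X\le\varepsilon\}$ meets this piece of the submanifold in a set of diameter $O(\sqrt\varepsilon)$. Thus $\operatorname{cov}(X,\varepsilon)\ge c\varepsilon^{-q/2}$. In particular $X$ is not convex, which excludes $p=1$. For $p\ge2$, Theorem 4.1 gives $\gamma_p(X)\ge q/(p-1)$.

3°. Combine 1° and the last inequality with Corollary 3.4, 2°. ∎

### 5.3. Forbidden regions

Feasible sets with convex holes arise in location theory (see Günther [8]). Here no smoothness is needed.

**Theorem 5.5.** *Let $n\ge2$, let $Y_0\subseteq\mathbb R^n$ be compact and convex, and let $D_1,\dots,D_r\subseteq Y_0$ be pairwise disjoint, nonempty, open and convex. Then $X:=Y_0\setminus\bigcup_lD_l$ has an exact convex penalization with $n$ objectives.*

*Proof.* Choose a separating hyperplane for each pair of holes. These hyperplanes cut $Y_0$ into finitely many closed convex cells, each meeting at most one hole. By Lemma 5.2, it suffices to treat a cell that meets a hole $D$. Note that $\operatorname{bd}D\subseteq X$.

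For each point $x\in X$ of the cell, there is a unit vector $\nu$ with $\langle\nu,z-x\rangle<0$ for all $z\in D$. Divide these points into $2n$ parts according to the index and sign of a coordinate of $\nu$ of largest absolute value. By symmetry, it is enough to consider a nonempty part on which $\nu_n\le-1/\sqrt n$.

Write $z=(z',z_n)$. Let $g$ be the supremum of all affine functions $\beta$ on $\mathbb R^{n-1}$ with $\|\nabla\beta\|\le\sqrt n$ and $D\subseteq\{z_n>\beta(z')\}$. Then $g$ is convex and Lipschitz, $D\subseteq\{z_n>g(z')\}$, and $x_n\le g(x')$ on our part. Choose $\xi(x)\in\partial g(x')$ and put $y(x):=x'+\xi(x)$.

For a convex combination of points of this part, write $\bar\xi:=\sum_i\lambda_i\xi(x^i)$. The subgradient inequality gives
$$\bar x_n-g(\bar x')\le\sum_i\lambda_i\big\langle\xi(x^i)-\bar\xi,\,(x^i)'-\bar x'\big\rangle\le\tfrac14\operatorname{Var}(y).$$
If $\bar x\notin X$, then $\bar x\in D$, and moving downward by at most this amount reaches $\operatorname{bd}D$. Hence $d_X(\bar x)\le\operatorname{Var}(y)/4$, and Lemma 5.2 applies. ∎

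**Remark 5.6.** In the plane, two convex objectives and one additional variable therefore penalize any finite number of such forbidden regions exactly. Without the additional variable, Proposition 3.2 shows that three objectives are necessary.

## 6. CONCLUDING REMARKS

The reduction of Günther and Tammer [10] can be carried out with convex penalization functions for nonconvex feasible sets, provided that one allows a second objective, an additional variable, a selection of weights and a final comparison of solutions. For closed bounded sets, a Hölder error bound can be achieved precisely when $\alpha(X)<\infty$, and Theorem 4.1 gives the sharp relation between its order and the number of objectives.

Two questions remain open. First, the sets in Theorem 4.5, 2°, consist of infinitely many blocks, and we do not know whether $\gamma_p(X)=\max\{1,2\alpha(X)/(p-1)\}$ holds for all compact semialgebraic sets. Second, Theorem 5.3 relies on the uniformization theorem. Direct constructions for polynomial constraints of low degree would be of practical interest.
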